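# Optimality of Two-Phase Complexity Bounds for Equality Constrained Optimization with a Smooth Infeasibility Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are proved for equality constrained optimization under the smoothness conditions on which the trust funnel analysis of Curtis, Robinson, and Samadi rests. First and second derivatives are bounded, and the objective and the squared constraint violation have Lipschitz Hessians. No uniform Lipschitz constant is assumed for the constraint Hessians themselves. Given a $\delta$-feasible start with bounded objective gap, finding a $\delta$-feasible point with relative KKT error $\epsilon$ is shown to take $\Theta(\epsilon^{-3/2}\max\{\delta,\epsilon\}^{-1/2})$ evaluations, for small $\epsilon$ and $\epsilon^3\le\delta\le1/10$. On this class, the known phase 2 bound is therefore optimal when $\delta\ge\epsilon$, and otherwise improves to $\mathcal O(\epsilon^{-2})$ and no further. The lower bound covers randomized algorithms that may evaluate all derivatives anywhere. It holds with a linear objective, one uniformly regular constraint, and $\mathcal O(\log^2(1/\epsilon))$ variables. Under the analogous conditions of order $p$, and if also $\epsilon\le\delta^{p-1}$, the bound $\mathcal O(\epsilon^{-(p+1)/p}\delta^{-1/p})$ of Cartis, Gould, and Toint is shown to be optimal.

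## 1. Introduction

This paper determines how far the complexity guarantees of two-phase methods for equality constrained optimization can be improved without using more smoothness than their proofs use. Such methods minimize $f(x)$ subject to $c(x)=0$. They first reduce the infeasibility measure $v=\frac12\|c\|^2$, and then reduce $f$ while keeping $\|c\|\le\delta$.

Curtis, Robinson, and Samadi [6] gave a trust funnel first phase that reaches $\|\nabla v\|\le\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations while also working on the objective. The Hessians that they assume to be Lipschitz are those of $f$ and $v$. For phase 2 they obtain, following Cartis, Gould, and Toint [4], a bound of $\mathcal O(\epsilon^{-3/2}\delta^{-1/2})$ iterations to reach a relative KKT error $\epsilon\le\delta^{1/3}$. With models of order $p$, the bound becomes $\mathcal O(\epsilon^{-(p+1)/p}\delta^{-1/p})$ [5].

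These phase 2 theorems are stated for constraints with Lipschitz derivatives. In [6, Appendix A] and [5, Lemma 3.4], however, that hypothesis serves only to control the derivatives of $v+\frac12(f-t)^2$, where $t$ is a target value. The quadratic penalty analysis in [8] likewise works through the smoothness of $f$ and $v$.

At equal tolerances, phase 2 costs $\mathcal O(\epsilon^{-2})$, so the advantage of second derivatives gained in phase 1 is lost. One might hope to recover it through a better phase 2, a phase 1 that does more for the objective, or a single-phase method. We prove that none of these can succeed if third derivatives are controlled only for $f$ and $v$. In that setting, for small $\epsilon$ and $\epsilon^3\le\delta\le1/10$, the optimal number of evaluations is

$$\Theta\big(\epsilon^{-3/2}\max\{\delta,\epsilon\}^{-1/2}\big).$$

It follows that a phase 1 with tolerance $\delta$ and $\mathcal O(\delta^{-3/2})$ evaluations cannot guarantee a dual infeasibility of order smaller than $\delta^{3/4}$.

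The choice of smoothness class is essential. Our examples are infinitely differentiable, but the Lipschitz constant of $\nabla^2c$ is only $\mathcal O(1/\delta)$. When that constant is fixed and the Jacobian is uniformly regular, Dimou and O'Neill [7] obtain $\mathcal O(\epsilon^{-3/2})$ iterations at equal tolerances. Our constraint is also uniformly regular, so the two smoothness hypotheses lead to different exponents.

The closest earlier lower bounds are the following. Carmon, Duchi, Hinder, and Sidford [3] proved an $\Omega(\epsilon^{-(p+1)/p})$ bound without constraints, which leaves the factor $\delta^{-1/p}$ unexplained. Hamaguchi, Marumo, and Takeda [9] proved an $\Omega(\epsilon^{-2})$ bound for deterministic methods that access a convex set through projections. There, higher-order smoothness is imposed on the objective only, and there is no feasibility tolerance.

We borrow several ideas. From [3, 12] we take chain-like functions that reveal one random direction per evaluation, and from [3] a soft projection onto a ball. As in the bilevel construction of Kwon, Kwon, and Lyu [10], we minimize a variable $u$ over the graph of a hard function $h$. Smoothing more strongly farther from a set is the idea behind Whitney's extension theorem [11]. Recursive constructions also appear in lower bounds in fixed dimension; see, e.g., [2].

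The difficulty is that the natural constraint $c=u-h(z)$ gives $v$ a third derivative of order $|c|/\delta$, which is acceptable only very near the feasible set. Our main contribution is a hard function that is a sum of layers at geometrically increasing scales. Each layer is so small that it can be removed as $|c|$ grows, and $v$ is then uniformly smooth on the whole space.

### 1.1. Organization

Notation and the problem class are given below. The worst-case problems are constructed in §2 and analyzed in §3. Matching upper bounds and consequences for both phases appear in §4, and §5 concludes. The upper bounds are proved in Appendix A.

### 1.2. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm and the norms it induces on multilinear maps. We write $D^k$ for the $k$th derivative and $A^+$ for the pseudoinverse of $A$. An integer $p\ge1$ is fixed throughout; the setting of [6] is $p=2$. The letter $C$ denotes positive constants that depend only on $p$ and may change between occurrences.

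For $1\le k\le p+2$, the $k$th derivative of the Euclidean norm at $w\ne0$ has norm at most $C\|w\|^{1-k}$. This holds in every dimension, by homogeneity and restriction to the span of $w$ and the $k$ directions.

### 1.3. Preliminaries

For $f:\mathbb R^N\to\mathbb R$ and $c:\mathbb R^N\to\mathbb R^M$, consider

$$\min_{x\in\mathbb R^N}\ f(x)\quad\text{s.t.}\quad c(x)=0. \tag{1.1}$$

Let $g=\nabla f$, let $J$ be the Jacobian of $c$, and let $v=\frac12\|c\|^2$. A point is *$\delta$-feasible* if $\|c(x)\|\le\delta$; this tolerance is called $\epsilon_{feas}$ in [6]. For $L\ge1$, let $\mathcal P_p(L,\delta)$ be the class of problems (1.1), of any dimensions and with a given starting point $x_0$, that satisfy the following.

**Assumption 1.1.** *The functions $f$ and $c$ are of class $C^{p+1}$ and, on all of $\mathbb R^N$,*

$$\|D^kf\|\le L\ \ (1\le k\le p+1),\qquad \|D^kc\|\le L\ \ (1\le k\le p),\qquad \|D^kv\|\le L\ \ (2\le k\le p+1).$$

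*The point $x_0$ is $\delta$-feasible, and $f(x)\ge f(x_0)-L$ for every $\delta$-feasible $x$.*

We call $x$ *$(\epsilon,\delta)$-critical* if it is $\delta$-feasible and

$$\sigma(x):=\min_{\|(y_0,y)\|=1}\|y_0g(x)+J(x)^Ty\|\le\epsilon. \tag{1.2}$$

Phase 2 in [4, 6] stops at a $\delta$-feasible point where either $\|g+J^Ty\|\le\epsilon\|(y,1)\|$ for some $y$, or $c\neq0$ and $\|J^Tc\|\le\epsilon\|c\|$. Both tests imply (1.2), as does the unscaled KKT test. Conversely, $\sigma(x)<\epsilon$ implies the first test, since $y_0$ can be perturbed to be nonzero. Our results therefore apply to the stopping rule of [6, §4].

An *algorithm* chooses points $x_1,x_2,\dots\in\mathbb R^N$. Each is a measurable function of a random seed and of the evaluations at the earlier points, and the output counts as one of the points. In our lower bounds, an evaluation returns the values and derivatives of all orders of $f$ and $c$. Our upper bounds are deterministic and use orders up to $p$. The *evaluation complexity* of a class is the least $T$ such that some algorithm, on every problem in the class, has an $(\epsilon,\delta)$-critical point among $x_1,\dots,x_T$ with probability at least $1/2$.

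## 2. Constructing the Worst-Case Problems

The variables are $x=(z,u)$, with $u$ a scalar. We first define a function $h$ whose graph $u=h(z)$ will be the feasible set. We then define the other level sets of $c$.

### 2.1. Scales

Let $\kappa\in(0,8^{-5}]$ be a constant depending only on $p$. It is fixed after Lemma 3.5, and the constants $C$ do not depend on it. Throughout §2 and §3, suppose that

$$0<\epsilon\le\kappa/2,\qquad \epsilon^3\le\delta\le1/10,\qquad \epsilon\le\delta^{p-1}. \tag{2.1}$$

Set $r=(\epsilon\delta)^{1/p}$, so that $r\le\delta$. For $\ell\ge0$, define

$$R_\ell=(7/4)^\ell r,\qquad a_\ell=20\epsilon R_\ell,\qquad b_\ell=2^\ell\epsilon r,\qquad t_\ell=R_\ell^{p+1}/b_\ell .$$

Layer $\ell$ of $h$ will have length scale $R_\ell$ and size $\mathcal O(b_\ell)$. Its derivative of order $p+1$ is then $\mathcal O(1/t_\ell)$, so the layer can be kept while $|c|=\mathcal O(t_\ell)$.

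Let $K$ be the largest integer with $b_K\le\kappa$; by (2.1), $K\ge1$. Put $n=2^{K+1}-1$ and $d=\lceil150\ln n\rceil$. Then

$$n\ge2^K>\tfrac\kappa2\,\epsilon^{-(p+1)/p}\delta^{-1/p}. \tag{2.2}$$

### 2.2. The feasible set

Consider the binary tree whose $n$ nodes are the binary strings of length at most $K$. The root is the empty string $\varnothing$, and the children of $\nu$ are $\nu0$ and $\nu1$. The *level* of $\nu$ is $K$ minus its length, so leaves have level $0$.

The vector $z$ consists of $2K+1$ blocks $z_i\in\mathbb R^d$. The root has its own block. At each other level, one block is shared by all nodes ending in $0$ and another by all nodes ending in $1$. Write $i(\nu)$ for the block of $\nu$, and put $\rho_i=R_\ell$ if block $i$ belongs to level $\ell$. Each node has a *key* $q_\nu\in\mathbb R^d$ with $\|q_\nu\|\le1$. Define

$$\pi_i(z)=\frac{z_i}{\sqrt{\rho_i^2+\|z_i\|^2}},\qquad \xi_\nu(z)=q_\nu^T\pi_{i(\nu)}(z)\in(-1,1).$$

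Fix nondecreasing $C^\infty$ functions $\theta,\alpha,\beta:\mathbb R\to[0,1]$ such that

- $\theta=0$ on $(-\infty,0.2]$ and $\theta'\ge1$ on $[0.3,0.5]$;
- $\alpha=0$ on $(-\infty,0.3]$ and $\alpha=1$ on $[0.35,\infty)$; and
- $\beta=0$ on $(-\infty,0.4]$ and $\beta=1$ on $[0.5,\infty)$.

Abbreviate $\theta_\nu=\theta(\xi_\nu)$, and similarly for $\alpha_\nu$ and $\beta_\nu$. Let $\gamma_\nu=1$ for a leaf and $\gamma_\nu=\beta_{\nu0}\beta_{\nu1}$ otherwise. Let $A_0=2a_0$ and $A_\ell=2(A_{\ell-1}+a_{\ell-1})+2a_\ell$. For a node $\nu$ of level $\ell$, define functions of $\xi\in(-1,1)^n$ by

$$\begin{aligned}
W_\nu&=B_{\nu0}+\beta_{\nu0}B_{\nu1}+\gamma_\nu a_\ell(1+\xi_\nu),\\
B_\nu&=(1-\alpha_\nu)W_\nu+A_\ell\alpha_\nu+a_\ell\theta_\nu,
\end{aligned} \tag{2.3}$$

where the first two terms of $W_\nu$ are omitted for a leaf. With $P=B_\varnothing$, set

$$h(z)=a_0+20\epsilon\sum_i\Big(\sqrt{\rho_i^2+\|z_i\|^2}-\rho_i\Big)-P(\xi(z)). \tag{2.4}$$

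One may regard $\nu$ as finished when $\xi_\nu\ge1/2$. Finishing $\nu0$ switches on the subtree of $\nu1$, and finishing both creates a slope in $\xi_\nu$. As $\xi_\nu$ grows, the contribution $W_\nu$ of the whole subtree is replaced by the constant $A_\ell$. Thus the progress made at a fine scale is repeatedly handed to a coarser one, which keeps the fine layers small.

To identify the layers, define weights

$$\omega_\varnothing=1,\qquad \omega_{\nu0}=\omega_\nu(1-\alpha_\nu),\qquad \omega_{\nu1}=\omega_{\nu0}\beta_{\nu0}.$$

Unrolling (2.3) gives $P=\sum_{\ell=0}^Kw_\ell$, where

$$w_\ell=\sum_{\nu\text{ of level }\ell}\omega_\nu\Big(A_\ell\alpha_\nu+a_\ell\theta_\nu+(1-\alpha_\nu)\gamma_\nu a_\ell(1+\xi_\nu)\Big). \tag{2.5}$$

We write $w_\ell(z)$ for this function evaluated at $\xi(z)$.

### 2.3. The other level sets

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Define

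$$\phi(\tau)=\tau\big(1-\chi(\tau/\delta)\big),\qquad V_i(z,\tau)=\sqrt{\rho_i^2+\|z_i\|^2+\phi(\tau)^2},$$

and

$$H(z,\tau)=a_0+20\epsilon\sum_i\big(V_i(z,\tau)-\rho_i\big)-\sum_{\ell=0}^K\chi\Big(\frac{\tau}{\min\{1,t_\ell\}}\Big)w_\ell(z). \tag{2.6}$$

The level set $c=\tau$ will be the graph $u=\tau+H(z,\tau)$.

### 2.4. Problem statement

The problem associated with a choice of keys has $x_0=0$ and

$$f(z,u)=u,\qquad c(z,u)=\text{the solution }\tau\text{ of }\ \tau+H(z,\tau)=u. \tag{2.7}$$

Lemma 3.6 shows that this solution exists and is unique. The problem has $M=1$ constraint and $N=(2K+1)d+1$ variables.

## 3. Smoothness and Complexity Analyses

### 3.1. Smoothness analysis

In this subsection we show that (2.7) satisfies Assumption 1.1 with $L$ depending only on $p$. We begin with the relations between the scales.

**Lemma 3.1.** *With sums taken over $0\le\ell\le K$, the following hold:*

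(i) *$2^K\le\kappa\epsilon^{-5}$, $\ \sum b_\ell\le2\kappa$, and $\epsilon(K+1)\le\sum b_\ell/R_\ell\le8\kappa^{1/5}$;*

(ii) *$\sum b_\ell/R_\ell^p\le3$, and $R_\ell\le t_\ell$ for all $\ell\le K$; and*

(iii) *$t_0=\delta$ and $t_{\ell+1}\ge\frac{49}{32}t_\ell$.*

*Proof.* Since $r\ge\epsilon\delta\ge\epsilon^4$, the inequality $b_K\le\kappa$ gives the first two claims of (i). We have $b_\ell/R_\ell=\epsilon(8/7)^\ell\ge\epsilon$. As $(8/7)^5<2$, the sum of these ratios is at most $8\epsilon(8/7)^K\le8\epsilon\,2^{K/5}\le8\kappa^{1/5}$.

For (ii), note that $R_\ell/t_\ell=b_\ell/R_\ell^p$. If $p=1$, these ratios sum to at most $8\kappa^{1/5}\le1$. If $p\ge2$, they equal $(r/\delta)(2(4/7)^p)^\ell\le(32/49)^\ell$, so each is at most $1$ and their sum is at most $3$.

Part (iii) follows from $t_\ell=\delta\,((7/4)^{p+1}/2)^\ell$. ∎

The next lemma bounds $P$ and gives a lower bound on its partial derivatives.

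**Lemma 3.2.** *On $(-1,1)^n$, one has $0\le W_\nu\le A_\ell$ and $0\le B_\nu\le A_\ell+a_\ell\le480b_\ell$ for each node $\nu$ of level $\ell$. In particular, $0\le P\le1/10$. Moreover,*

$$\frac{\partial P}{\partial\xi_\nu}\ge\omega_\nu a_\ell\big((1-\alpha_\nu)\gamma_\nu+\theta'(\xi_\nu)\big). \tag{3.1}$$

*Proof.* The bounds $0\le W_\nu\le A_\ell$ and $0\le B_\nu\le A_\ell+a_\ell$ follow from (2.3) by induction on $\ell$. The recursion for $A_\ell$ gives

$$A_\ell+a_\ell=3\sum_{j=0}^{\ell}2^{\ell-j}a_j\le24\cdot2^\ell a_0=480b_\ell,$$

and so $P\le480\kappa\le1/10$. Next,

$$\frac{\partial B_\nu}{\partial\xi_\nu}=\alpha'(\xi_\nu)(A_\ell-W_\nu)+(1-\alpha_\nu)\gamma_\nu a_\ell+a_\ell\theta'(\xi_\nu),$$

where the first term is nonnegative. The coefficient of $B_\nu$ in $P$ is $\omega_\nu$, which does not involve $\xi_\nu$. Outside $B_\nu$, the variable $\xi_\nu$ occurs only through the nondecreasing factor $\beta_\nu$ in the function $W$ of the parent of $\nu$, where it multiplies nonnegative quantities. This proves (3.1). ∎

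Call $\nu$ *inactive* at $\xi$ if $\omega_\nu$ vanishes on a neighborhood of $\xi$, and *active* otherwise. We now show that very few nodes are active at any point.

**Lemma 3.3.** *At every $\xi\in(-1,1)^n$, any two distinct active nodes of the same level are siblings. If $\nu$ is inactive, then $\partial P/\partial\xi_\nu=0$.*

*Proof.* Take distinct nodes $\nu,\nu'$ of the same level that are not siblings, and let $\mu$ be their longest common prefix. We may suppose that $\nu$ is a proper descendant of $\mu0$ and $\nu'$ is a proper descendant of $\mu1$. Then $\omega_\nu$ has the factor $1-\alpha_{\mu0}$ and $\omega_{\nu'}$ has the factor $\beta_{\mu0}$. The first vanishes near $\xi$ if $\xi_{\mu0}>0.35$, and the second does if $\xi_{\mu0}<0.4$. Hence one of the two nodes is inactive.

For the second claim, expand (2.5) into three products per node. A product that involves $\xi_\nu$ is of one of three kinds.

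- It belongs to $\nu$ or to a descendant of $\nu$.
- We have $\nu=\mu0$, and it belongs to $\mu1$ or to a descendant of $\mu1$.
- It is the third product of the parent $\mu$ of $\nu$. This product contains $\omega_\mu(1-\alpha_\mu)\gamma_\mu=\omega_{\mu0}\beta_{\mu0}\beta_{\mu1}=\omega_{\mu1}\beta_{\mu1}$.

In each case the product has $\omega_\nu$ as a factor, so it vanishes near $\xi$. ∎

As a result, the size of a layer does not depend on the number of its nodes.

**Lemma 3.4.** *For all $z$, $0\le\ell\le K$, and $0\le k\le p+1$, one has $\|D^kw_\ell(z)\|\le Cb_\ell R_\ell^{-k}$.*

*Proof.* The vector $\pi_i(z)$ is part of the gradient of the Euclidean norm at $(\rho_i,z_i)$. Hence $\|D^k\xi_\mu\|\le CR_j^{-k}$ for a node $\mu$ of level $j$.

Let $\nu$ have level $\ell$. The weight $\omega_\nu$ is a product of factors $1-\alpha_\mu$ and $\beta_\mu$, with at most two from each level $j\ge\ell$ and none from lower levels. A factor from level $j$ lies in $[0,1]$, and its $k$th derivative in $z$ has norm at most $(C/R_j)^k$. The Leibniz rule and the multinomial theorem give

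$$\|D^k\omega_\nu\|\le\Big(\sum_{j\ge\ell}2C/R_j\Big)^k\le CR_\ell^{-k}.$$

The expression multiplying $\omega_\nu$ in (2.5) has coefficients at most $480b_\ell$ and involves only $\nu$ and its children. Its $k$th derivative therefore has norm at most $Cb_\ell R_\ell^{-k}$. By Lemma 3.3, all but two summands of (2.5) vanish near $z$. One more application of the Leibniz rule finishes the proof. ∎

We next show that $H$ becomes smoother as $|\tau|$ grows.

**Lemma 3.5.** *For all $(z,\tau)$, the following hold:*

(i) *$\|DH\|\le C\kappa^{1/5}$;*

(ii) *$\|D^kH\|\le C$ for $1\le k\le p$;*

(iii) *$\|D^kH\|\le C/\max\{\delta,|\tau|\}$ for $2\le k\le p+1$; and*

(iv) *if $|\tau|\le\delta$, then $H(z,\tau)=h(z)$ and $\partial_\tau H(z,\tau)=0$.*

*Proof.* Part (iv) holds because $\phi=0$ on $[-\delta,\delta]$ and $\min\{1,t_\ell\}\ge\delta$. We prove (i)–(iii) separately for the two sums in (2.6).

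**The sum over layers.** Let $G_\ell$ be its $\ell$th term. Lemma 3.1(ii) gives $\min\{1,t_\ell\}\ge\min\{1,R_\ell\}$, so Lemma 3.4 yields

$$\|D^kG_\ell\|\le Cb_\ell(1+R_\ell^{-k})\qquad(1\le k\le p+1).$$

Summing over $\ell$ gives (i) by Lemma 3.1(i). It gives (ii) by Lemma 3.1(i)–(ii), since $R_\ell^{-k}\le1+R_\ell^{-p}$ for $k\le p$.

Similarly, $\|D^kG_\ell\|\le C(b_\ell+1/t_\ell)$ for $k\le p+1$. This derivative vanishes unless $|\tau|\le2$ and $t_\ell\ge|\tau|/2$. By Lemma 3.1(iii), the sum of $1/t_\ell$ over such $\ell$ is at most $C/\max\{\delta,|\tau|\}$. The sum of the $b_\ell$ obeys the same bound when $|\tau|\le2$. This gives (iii).

**The sum over blocks.** For $j\ge1$ we have $|\phi^{(j)}|\le C\delta^{1-j}$, and $\phi(\tau)=\tau$ when $|\tau|\ge2\delta$. Thus $\|DV_i\|\le C$, and (i) follows from $\epsilon(K+1)\le8\kappa^{1/5}$.

Let $2\le k\le p+1$. The function $V_i$ is the Euclidean norm of $(\rho_i,z_i,\phi(\tau))$. In the chain rule for $D^kV_i$, a term containing the $j$th derivative of the norm, with $2\le j\le k$, is bounded by

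$$CV_i^{1-j}\delta^{j-k}\le Cr^{2-k}/\rho_i,$$

because $V_i\ge\rho_i\ge r$ and $\delta\ge r$. The term with $j=1$ has norm $|\phi\,\phi^{(k)}|/V_i$. It vanishes for $|\tau|\ge2\delta$, so it is at most $C\delta^{2-k}/\rho_i\le Cr^{2-k}/\rho_i$. Since $\sum_i1/\rho_i\le C/r$, we obtain

$$\epsilon\sum_i\|D^kV_i\|\le C\epsilon r^{1-k}.$$

Now $\epsilon r^{1-p}=r/\delta\le1$ and $\epsilon r^{-p}=1/\delta$. This proves (ii), and it proves (iii) for $|\tau|\le2\delta$.

If $|\tau|>2\delta$, then $\|D^kV_i\|\le CV_i^{1-k}\le C\rho_i^{2-k}/|\tau|$. The quantity $\epsilon\sum_i\rho_i^{2-k}$ equals $\epsilon(2K+1)\le C$ for $k=2$, and it is at most $C\epsilon r^{1-p}\le C$ for $3\le k\le p+1$. This completes the proof of (iii). ∎

We now fix $\kappa$ so that the bound in Lemma 3.5(i) is at most $1/2$. The properties of $H$ then pass to $c$.

**Lemma 3.6.** *The function $c$ in (2.7) is well defined and infinitely differentiable, and $\|\nabla c\|\ge2/3$ everywhere. It satisfies*

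$$\|D^kc\|\le C\ \ (1\le k\le p),\qquad \|D^kc\|\le\frac{C}{\max\{\delta,|c|\}}\ \ (2\le k\le p+1). \tag{3.2}$$

*At every $\delta$-feasible point,*

$$c=u-h(z)\qquad\text{and}\qquad\nabla c=(-\nabla h(z),1). \tag{3.3}$$

*Moreover, $c(0)=0$, and the problem belongs to $\mathcal P_p(L,\delta)$ for some $L$ depending only on $p$.*

*Proof.* Since $\|DH\|\le1/2$, the map $G(z,\tau)=(z,\tau+H(z,\tau))$ is a $C^\infty$ diffeomorphism of $\mathbb R^N$ with $\|(DG)^{-1}\|\le2$. Its inverse is $(z,u)\mapsto(z,c(z,u))$. In particular, $\partial_uc=1/(1+\partial_\tau H)\ge2/3$. Lemma 3.5(iv) gives (3.3).

Let $2\le k\le p+1$. Repeated differentiation of $D(G^{-1})=(DG)^{-1}\circ G^{-1}$ expresses $D^k(G^{-1})$ as a sum of at most $C$ terms. Each term is composed of copies of $(DG)^{-1}$ and of derivatives $D^{j_1}G,\dots,D^{j_m}G$, all evaluated at $(z,c(z,u))$, where

$$m\ge1,\qquad j_i\ge2,\qquad \sum_i(j_i-1)=k-1.$$

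If $k\le p$, Lemma 3.5(ii) bounds all of these derivatives. For any $k\le p+1$, we may bound one of highest order by Lemma 3.5(iii). The others have order at most $p$ and are bounded by Lemma 3.5(ii). This proves (3.2). Consequently, for $2\le k\le p+1$,

$$\|D^kv\|\le|c|\,\|D^kc\|+C\sum_{j=1}^{k-1}\|D^jc\|\,\|D^{k-j}c\|\le C.$$

At $z=0$, all $\xi_\nu$ vanish and $P=a_0$. Thus $h(0)=0$ and $c(0)=0$. Finally, $h\ge-1/10$ by Lemma 3.2, so (3.3) gives $f\ge-1/5$ at every $\delta$-feasible point. ∎

### 3.2. Complexity analysis

Two facts remain to be shown. A critical point must be correlated with the key of the root, and the keys can be learned only one at a time. We begin with the first.

**Lemma 3.7.** *Suppose that all keys are unit vectors. If $(z,u)$ is $(\epsilon,\delta)$-critical, then $\|\nabla h(z)\|\le2\epsilon$. If $\|\nabla h(z)\|\le2\epsilon$, then $\xi_\varnothing(z)\ge1/2$.*

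*Proof.* By (1.2) and (3.3), a critical point has a unit vector $(y_0,y)\in\mathbb R^2$ with

$$(y_0+y)^2+y^2\|\nabla h(z)\|^2\le\epsilon^2.$$

If $|y|<1/2$, then $|y_0+y|>(\sqrt3-1)/2>\epsilon$, which is impossible. Hence $|y|\ge1/2$ and $\|\nabla h(z)\|\le2\epsilon$.

Now suppose that $\|\nabla h(z)\|\le2\epsilon$ but $\xi_\varnothing<1/2$. Among the nodes with $\omega_\nu=1$ and $\xi_\nu<1/2$, which include the root, choose $\nu$ with the lowest level $\ell$. We claim that

$$\partial P/\partial\xi_\nu\ge a_\ell. \tag{3.4}$$

**Case 1: $\xi_\nu\ge0.3$.** Then $\theta'(\xi_\nu)\ge1$, and (3.1) gives (3.4).

**Case 2: $\xi_\nu<0.3$.** Then $\alpha_\nu=0$, so by (3.1) it suffices to show that $\gamma_\nu=1$. This is true for a leaf. Otherwise $\omega_{\nu0}=1$, and the choice of $\nu$ forces $\xi_{\nu0}\ge1/2$. Then $\beta_{\nu0}=1$ and $\omega_{\nu1}=1$, which in turn forces $\xi_{\nu1}\ge1/2$. Thus $\gamma_\nu=1$.

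Let $i=i(\nu)$, $\pi=\pi_i(z)$, and $q=q_\nu$. The node $\nu$ is active, and no other node of block $i$ is its sibling. By Lemma 3.3, those other nodes contribute nothing to $\nabla h(z)$. Since $\nabla_{z_i}\xi_\nu=R_\ell^{-1}\sqrt{1-\|\pi\|^2}\,(q-\xi_\nu\pi)$, we have

$$e:=\frac{\nabla_{z_i}h(z)}{20\epsilon}=\pi-\lambda(q-\xi_\nu\pi),\qquad \lambda:=\frac{\sqrt{1-\|\pi\|^2}}{a_\ell}\,\frac{\partial P}{\partial\xi_\nu}\ge\sqrt{1-\|\pi\|^2},$$

where the inequality is (3.4). By hypothesis, $\|e\|\le0.1$.

The component of $e$ along $q$ is $\xi_\nu-\lambda(1-\xi_\nu^2)$. It follows that $\xi_\nu\ge-0.1$, and then that $\lambda\le0.6/0.75=0.8$. The component of $e$ orthogonal to $q$ is $(1+\lambda\xi_\nu)(\pi-\xi_\nu q)$, so $\|\pi-\xi_\nu q\|\le0.1/0.92<0.11$. Therefore $\|\pi\|^2<0.25+0.0121<0.36$. This gives $\lambda>0.8$, a contradiction. ∎

List the nodes as $\nu_1,\dots,\nu_n$ in post-order: the subtree of $\nu0$, then the subtree of $\nu1$, then $\nu$. In particular, $\nu_n$ is the root. Let $c^{[k]}$ be the constraint obtained by replacing the keys of $\nu_{k+1},\dots,\nu_n$ by zero.

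**Lemma 3.8.** *If $\xi_{\nu_j}(z)<0.2$ for all $j\ge k$, then $c$ and $c^{[k]}$ agree on a neighborhood of $(z,u)$ for every $u$.*

*Proof.* For both choices of keys, the inequalities $\xi_{\nu_j}<0.2$, $j\ge k$, hold on a neighborhood $U$ of $z$. On $U$, the quantities $\alpha_{\nu_j}$, $\beta_{\nu_j}$, and $\theta_{\nu_j}$ vanish for $j\ge k$. For $j>k$, the key of $\nu_j$ can therefore enter (2.5) only through the factor $1+\xi_{\nu_j}$, which is multiplied by $\omega_{\nu_j}\gamma_{\nu_j}$.

This multiplier contains the factor $\beta_{\nu_{j-1}}$. Indeed, if $\nu_j$ is not a leaf, then $\nu_{j-1}$ is its second child, and the factor occurs in $\gamma_{\nu_j}$. If $\nu_j$ is a leaf and $j>1$, then $\nu_j$ consists of a string $\mu1$ followed by zero or more zeros. In that case $\nu_{j-1}=\mu0$, and the factor occurs in $\omega_{\nu_j}$.

Since $\beta_{\nu_{j-1}}=0$ on $U$ for $j>k$, both choices of keys give the same layers on $U$. They therefore give the same $H$, and hence the same constraint, on $U\times\mathbb R$. ∎

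We can now prove the main result.

**Theorem 3.9.** *For each $p\ge1$ there are constants $\kappa>0$ and $L_p\ge1$ with the following property. Let $(\epsilon,\delta)$ satisfy (2.1). Then there are an integer*

$$n>\tfrac\kappa2\,\epsilon^{-(p+1)/p}\delta^{-1/p},\qquad n\ge3,$$

*and a finite family of $C^\infty$ problems in $\mathcal P_p(L_p,\delta)$ such that:*

(i) *every member has $N=\mathcal O(\log^2(1/\epsilon))$ variables, the same linear objective, the feasible starting point $x_0=0$, and one constraint, which satisfies $\|\nabla c\|\ge2/3$ on $\mathbb R^N$; and*

(ii) *for every randomized algorithm there is a member on which, with probability at least $1-1/n$, none of $x_1,\dots,x_n$ is $(\epsilon,\delta)$-critical.*

*Proof.* Take the problems (2.7) with keys in $\{\pm d^{-1/2}\}^d$. The bound on $n$ is (2.2). Membership in the class and part (i) follow from Lemma 3.6 and from $2^K\le\epsilon^{-5}$.

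For (ii), draw the keys independently and uniformly, and fix the seed of the algorithm. Consider an auxiliary run in which the $k$th evaluation is answered using $c^{[k]}$. Its $k$th point, whose $z$-part we call $\tilde z^{(k)}$, depends only on the keys of $\nu_1,\dots,\nu_{k-1}$. Since $\|\pi_i\|<1$, Hoeffding's inequality gives

$$\Pr\big[\xi_{\nu_j}(\tilde z^{(k)})\ge0.2\big]\le e^{-d/50}\le n^{-3}\qquad(1\le k\le j\le n).$$

With probability at least $1-1/n$, none of these events occurs. In that case, Lemma 3.8 and induction on $k$ show that the auxiliary run and the true run have the same first $n$ points. Taking $j=n$, all of these points have $\xi_\varnothing<0.2$. By Lemma 3.7, none is critical.

Averaging over the seed, the probability of finding a critical point on a random member is at most $1/n$. It is therefore at most $1/n$ on some fixed member. ∎

The phase 2 analysis in [6] also assumes that $f$ is bounded above on the $\delta$-feasible set. This assumption does not help an algorithm.

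**Corollary 3.10.** *After increasing $L_p$, Theorem 3.9 remains true if the linearity of $f$ and the bound $\|\nabla c\|\ge2/3$ are replaced by the conditions $|f|\le1$ and $|c|\le2$ on $\mathbb R^N$.*

*Proof.* Let $\psi(t)=\int_0^t\chi$. This function is nondecreasing, equals $t$ on $[-1,1]$, and satisfies $|\psi(t)|\le\min\{2,|t|\}$. With $c$ from (2.7), define

$$\tilde f(z,s)=\sin s,\qquad \tilde c(z,s)=\psi\big(c(z,\cos s-1)\big).$$

By (3.2), $\|D^k\tilde c\|\le C$ for $1\le k\le p$, and $\|D^{p+1}\tilde c\|\le C(1+1/\max\{\delta,|c|\})$. Thus $|\tilde c|\,\|D^{p+1}\tilde c\|\le C$, and Assumption 1.1 follows as in Lemma 3.6.

At a $\delta$-feasible point, (3.3) gives $\tilde c=\cos s-1-h(z)$ and $\nabla\tilde c=(-\nabla h(z),-\sin s)$. Since $h\ge-1/10$, it follows that $\cos s\ge0.8$ and $|\sin s|\le0.6$. For a unit vector $(y_0,y)$ with $|y|<1/2$, we then have $|y_0\cos s-y\sin s|>1/3>\epsilon$. So a critical point again has $\|\nabla h(z)\|\le2\epsilon$. An evaluation of $\tilde c$ is determined by one evaluation of $c$ with the same $z$, and the proof of Theorem 3.9(ii) applies. ∎

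## 4. Consequences for Phases 1 and 2

To see that Theorem 3.9 is sharp, we need upper bounds that hold under Assumption 1.1. The first below is the rate of [4, 5, 6], and the second is a first-order rate obtained with standard Newton steps. We claim no novelty for either, and prove them in Appendix A to confirm that their constants depend only on $p$ and $L$.

**Proposition 4.1.** *Let $\epsilon,\delta\in(0,1]$. With constants depending only on $p$ and $L$, deterministic algorithms find an $(\epsilon,\delta)$-critical point*

(i) *in $\mathcal O(\epsilon^{-(p+1)/p}\delta^{-1/p}+\delta^{-1})$ evaluations on $\mathcal P_p(L,\delta)$; and*

(ii) *in $\mathcal O(\epsilon^{-2}+\log\log(4/\delta))$ evaluations on $\mathcal P_2(L,\delta)$.*

Combining the lower and upper bounds settles the complexity of phase 2 on these classes.

**Theorem 4.2.** *Fix $p\ge1$ and $L\ge L_p$, and let $0<\epsilon\le\kappa/2$ and $\epsilon^3\le\delta\le1/10$.*

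(i) *If $\epsilon\le\delta^{p-1}$, then the evaluation complexity of $\mathcal P_p(L,\delta)$ is $\Theta(\epsilon^{-(p+1)/p}\delta^{-1/p})$.*

(ii) *If $p=2$, then it is $\Theta(\epsilon^{-3/2}\max\{\delta,\epsilon\}^{-1/2})$.*

*Proof.* If $\epsilon\le\delta^{p-1}$, then $\epsilon^{(p+1)/p}\delta^{1/p}\le\delta$. Part (i) thus follows from Theorem 3.9 and Proposition 4.1(i). This also proves (ii) for $\delta\ge\epsilon$.

For $p=2$ and $\delta<\epsilon$, apply Theorem 3.9 with both tolerances equal to $\epsilon$. Its problems have $c(x_0)=0$, so they belong to $\mathcal P_2(L,\delta)$. Every $(\epsilon,\delta)$-critical point is $(\epsilon,\epsilon)$-critical, which gives the lower bound $\Omega(\epsilon^{-2})$. Proposition 4.1(ii) matches it because $\delta\ge\epsilon^3$. ∎

Two choices of tolerances are singled out in [6, §4]. On $\mathcal P_2(L,\delta)$, Theorem 4.2 resolves both.

- For $\epsilon=\delta$, the bound $\mathcal O(\delta^{-2})$ is optimal among all algorithms.
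- For $\epsilon=\delta^{2/3}$, the bound $\mathcal O(\delta^{-3/2})$ improves to $\mathcal O(\delta^{-4/3})$, which is optimal.

The experiments in [6] show that a phase 1 that attends to the objective often ends with small dual infeasibility. Our last result limits what any such phase can guarantee.

**Corollary 4.3.** *For every $\Gamma\ge1$ there is $\kappa'>0$ such that the following holds for all sufficiently small $\delta$. Given any algorithm that makes at most $\Gamma\delta^{-3/2}$ evaluations, there is a problem in $\mathcal P_2(L_2,\delta)$, with one constraint and $\|\nabla c\|\ge2/3$ everywhere, on which the output satisfies*

$$\|J^Tc\|\le\delta\qquad\text{and}\qquad\min_y\|g+J^Ty\|\le\kappa'\delta^{3/4}$$

*with probability at most $1/3$.*

*Proof.* Let $\kappa'=\sqrt{\kappa/(4\Gamma)}$ and $\epsilon=\kappa'\delta^{3/4}$. Apply Theorem 3.9 with $p=2$ and both tolerances equal to $\epsilon$. Then $n>2\Gamma\delta^{-3/2}$, so the output is among the first $n$ points. For small $\delta$, the inequality $\|J^Tc\|\le\delta$ implies $|c|\le3\delta/2\le\epsilon$. An output with the stated properties is therefore $(\epsilon,\epsilon)$-critical, an event of probability at most $1/n\le1/3$. ∎

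Since algorithms may evaluate anywhere, the conclusion is the same from any infeasible starting point chosen independently of the keys. For the measure $\sigma$, the exponent $3/4$ is attained on $\mathcal P_2(L,\delta)$, by Proposition 4.1(ii) with $\epsilon=\delta^{3/4}$.

## 5. Conclusion

Lipschitz continuity of the Hessians of $f$ and $v$ is enough for phase 1 of [6] to run at the optimal second-order rate. We have shown that it is not enough for optimality at that rate, even with a linear objective and one uniformly regular constraint. Under these conditions, and for small $\epsilon$, the factor $\delta^{-1/2}$ in the phase 2 bound is unavoidable when $\epsilon\le\delta\le1/10$. Any better guarantee in that range must use a further property of the problem, such as a fixed Lipschitz constant for the constraint Hessians.

## References

[1] A. Auslender, R. Shefi, and M. Teboulle, *A moving balls approximation method for a class of smooth constrained minimization problems*, SIAM J. Optim., 20 (2010), pp. 3232–3259.

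[2] *Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle*, preprint, arXiv:2612.46252.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the evaluation complexity of cubic regularization methods for potentially rank-deficient nonlinear least-squares problems and its relevance to constrained nonlinear optimization*, SIAM J. Optim., 23 (2013), pp. 1553–1574.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Evaluation complexity bounds for smooth constrained nonlinear optimization using scaled KKT conditions, high-order models and the criticality measure $\chi$*, arXiv:1705.04895.

[6] F. E. Curtis, D. P. Robinson, and M. Samadi, *Complexity analysis of a trust funnel algorithm for equality constrained optimization*, arXiv:1707.00337.

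[7] N. Dimou and M. J. O'Neill, *A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization*, arXiv:2604.02747.

[8] F. Goyens and G. N. Grapiglia, *Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints*, arXiv:2601.02134.

[9] H. Hamaguchi, N. Marumo, and A. Takeda, *The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness*, arXiv:2612.32206.

[10] J. Kwon, D. Kwon, and H. Lyu, *On the complexity of first-order methods in stochastic bilevel optimization*, arXiv:2402.07101.

[11] H. Whitney, *Analytic extensions of differentiable functions defined in closed sets*, Trans. Amer. Math. Soc., 36 (1934), pp. 63–89.

[12] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in Advances in Neural Information Processing Systems 29, 2016.

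## Appendix A. Upper Bound Details

This appendix proves Proposition 4.1. For part (i), we minimize an upper model of $f$ over an inner approximation of the $\delta$-feasible set, in the spirit of [1].

*Proof of Proposition 4.1(i).* At a $\delta$-feasible iterate $x_k$, let $T^f$ and $T^v$ be the Taylor polynomials of degree $p$ of $f$ and $v$. At a step $s$, their errors are at most $\frac L2\|s\|^{p+1}$ in value and $L\|s\|^p$ in gradient. Let $s$ be a global solution of

$$\min_s\ m^f(s):=T^f(s)+\tfrac L\delta\|s\|^{p+1}\quad\text{s.t.}\quad m^v(s):=T^v(s)+L\|s\|^{p+1}\le\tfrac12\delta^2 .$$

A solution exists because $m^f$ is coercive and $0$ is feasible. The point $x_{k+1}=x_k+s$ is $\delta$-feasible, and

$$f(x_k)-f(x_{k+1})\ge\tfrac{L}{2\delta}\|s\|^{p+1}. \tag{A.1}$$

The Fritz John conditions give $\lambda_0,\lambda_1\ge0$ with $\lambda_0+\lambda_1=1$ and $\lambda_0\nabla m^f(s)+\lambda_1\nabla m^v(s)/\delta=0$, where $\lambda_1=0$ unless the constraint is active. Hence, at $x_{k+1}$,

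$$\|\lambda_0g+J^T(\lambda_1c/\delta)\|\le(p+2)L\|s\|^p/\delta.$$

Suppose that $L\|s\|^{p+1}\le\delta^2/4$. If $\lambda_1>0$, then $v(x_{k+1})\ge\frac12\delta^2-\frac32L\|s\|^{p+1}\ge\delta^2/8$, so $\|c(x_{k+1})\|\ge\delta/2$. Whether or not $\lambda_1>0$, it follows that

$$\|(\lambda_0,\lambda_1c/\delta)\|\ge\max\{\lambda_0,\lambda_1/2\}\ge1/3,$$

and thus $\sigma(x_{k+1})\le3(p+2)L\|s\|^p/\delta$. Consequently, if $x_{k+1}$ is not critical, then

$$\|s\|^{p+1}\ge\min\Big\{\frac{\delta^2}{4L},\ \Big(\frac{\epsilon\delta}{3(p+2)L}\Big)^{(p+1)/p}\Big\}.$$

The result follows from (A.1), since the total decrease in $f$ is at most $L$. ∎

For part (ii), we use only first derivatives.

*Proof of Proposition 4.1(ii).* Let $F=(f,c)$, $\Lambda=2L$, and $\eta=\epsilon^2/(64\Lambda)$. Both $DF$ and $\sigma$ are $\Lambda$-Lipschitz. Where $\sigma>0$, the matrices $DF$ and $J$ have full row rank, and their pseudoinverses have norm at most $1/\sigma$.

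Write $c_k=c(x_k)$. While $\sigma(x_k)>\epsilon/2$, take the step

$$s_k=-DF(x_k)^+\Big(\eta,\ \frac{\eta\,c_k}{\max\{\eta,\|c_k\|\}}\Big).$$

Then $\|s_k\|\le2\sqrt2\,\eta/\epsilon$, so the linearization error in $F$ is at most $\frac\Lambda2\|s_k\|^2\le\eta/16$. Also $\Lambda\|s_k\|\le\epsilon/20$. Therefore

$$f(x_{k+1})\le f(x_k)-\eta/2,\qquad \|c_{k+1}\|\le\max\{\|c_k\|,\eta/16\},\qquad \sigma(x_{k+1})\ge0.45\epsilon .$$

In particular, an iterate that is not $\delta$-feasible has $\|c\|\le\eta/16$ and $\sigma\ge0.45\epsilon$.

From such an iterate, consider the Newton steps $-J^+c$. As long as $\sigma\ge\epsilon/4$, a step has length at most $4\|c\|/\epsilon$ and leaves a violation of at most $\|c\|^2/(8\eta)$. The ratio $\|c\|/(8\eta)$, initially at most $1/128$, is thus replaced by at most its square. By induction, the steps have total length at most $\epsilon/(128\Lambda)$, so $\sigma$ changes by at most $\epsilon/128$ and stays above $\epsilon/4$. After $\mathcal O(\log\log(4/\delta))$ steps the point is $\delta$-feasible, and $f$ has changed by at most $1$.

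The existence of these nearby points shows that every iterate of the main loop has $f(x_k)\ge f(x_0)-L-1$. The loop therefore ends within $2(L+1)/\eta=\mathcal O(\epsilon^{-2})$ iterations, at a point with $\sigma\le\epsilon/2$. If that point is not $\delta$-feasible, we apply the Newton steps to it. In either case the result is $\delta$-feasible and has $\sigma<\epsilon$. ∎
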